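\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\sG}{\mathcal G}

\begin{document}

\title{A Sharp Acceleration Threshold for Active Level Set Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study level set estimation by a vehicle with bounded acceleration that takes $N$ binary measurements in one sweep along an unknown boundary. Suppose the second derivative of the boundary is bounded by $\kappa$ and that of the vehicle's path by $a$. Following a known boundary requires only $a\ge\kappa$. We prove that learning an unknown one requires $a\ge3\kappa$. The smallest uniform error that a deterministic policy can guarantee is of order $N^{-2}$ above this threshold and $N^{-1}$ at it. Below it, the error does not tend to zero. More generally, a single cubic equation gives the minimax error up to absolute constants for all values of $a$, $\kappa$, $N$, and the sensor precision. It follows that a vehicle with acceleration limit $\alpha$ needs time exactly $\sqrt{3\kappa/\alpha}$ to reach arbitrary accuracy in one pass, whereas the travel time of any transect method diverges as the error tends to zero.
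\end{abstract}

\begin{IEEEkeywords}
Adaptive sampling, boundary tracking, level set estimation, minimax lower bounds, mobile sensors.
\end{IEEEkeywords}

\section{Introduction}

Unmanned vehicles are increasingly used to map where a pollutant exceeds a safe level, a task known as \emph{level set estimation} (LSE). Since the regions involved are large, sampling policies must account for motion as well as for measurements. Kearns, Jedynak, and Lipor \cite{kearns} found the policy that optimally trades distance against error in a noiseless one-dimensional search. They estimate a planar boundary by repeating such a search along parallel transects, and they leave the treatment of acceleration open.

To see why acceleration matters, consider an aircraft mapping the edge of a smoke plume. Flying a transect requires it to cancel its velocity along the edge, so a fine map requires many stops or sharp turns. It would rather weave along the edge at speed. However, a binary measurement does not reveal the angle at which the edge was crossed. The aircraft may therefore overshoot, and while it returns the edge can bend unobserved.

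In this paper, we determine how far the transect approach can be improved under an acceleration limit. Our main result is a lower bound. Unless the vehicle can turn three times as sharply as the boundary, some boundary makes the unobserved stretches grow geometrically, however many measurements are taken and wherever they are placed. A simple steering rule matches this bound up to absolute constants in every regime, including at and near the threshold. We then obtain the exact minimum time of a one-pass survey, allowing the speed to vary.

\section{Problem Formulation \& Related Work}

As in \cite{kearns}, the superlevel set lies on one side of the graph of a function, $S=\{(x,y):x\in[0,1],\ y<g(x)\}$. In place of a Gaussian process prior, we take the worst case over
\[
\sG_\kappa=\{g\in C^1[0,1]: g(0)=g'(0)=0,\ |g''|\le\kappa\}.
\]
Throughout, a bound on a second derivative means that the first derivative is Lipschitz with that constant.

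Until Section~\ref{sec:time}, the vehicle advances in $x$ at constant speed. Its path is then a graph $y(x)$ with $y(0)=y'(0)=0$ and $|y''|\le a$. It takes at most $N$ measurements, at locations $0\le X_1<X_2<\dots\le1$, and observes
\begin{equation}\label{eq:meas}
Y_n=\mathbf 1\{y(X_n)<g(X_n)+\xi_n\},\qquad|\xi_n|\le\zeta.
\end{equation}
The errors $\xi_n$ are otherwise arbitrary. This models a sensor of finite precision, whose labels are unreliable near the boundary. The noiseless case is $\zeta=0$.

Policies are deterministic. For every label sequence, the labels received so far determine the next measurement location, if any, and the path up to it. The estimate $\hat g$ may be any function of all the labels. We study
\[
R_p=\inf_{\text{policies}}\ \sup_{g\in\sG_\kappa,\ \xi}\ \|\hat g-g\|_p,\qquad p\in\{1,\infty\}.
\]
For $p=1$ the loss is the area of the symmetric difference of the true and estimated sets, as in \cite{kearns}. Clearly $R_1\le R_\infty$.

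A sequence of labels is \emph{consistent} with $g$ if it can arise from \eqref{eq:meas}. That is, $y<g+\zeta$ at each label $1$, and $y\ge g-\zeta$ at each label $0$. Labels consistent with two boundaries are consistent with every boundary lying between them.

\subsection{Related Work}

Minimax rates for actively learning smooth boundaries, without motion constraints, were obtained in \cite{korostelev,castro}. Travel costs are considered in \cite{singh,lipor,bogunovic,kearns}, where the sensor may change direction instantly.

Bang-bang steering from binary measurements is used for boundary tracking in \cite{kemp,jin}. Tracking guarantees for vehicles with a limited turning rate are available when the field value is measured \cite{matveev}. The method of \cite{dani} uses two robots to sketch a boundary with asymptotically optimal total distance and rotation.

The closest work comes from sliding mode control, since $y-g$ is a double integrator with control $y''$ and disturbance $g''$. Accuracy quadratic in the sampling period is classical there \cite{levant}. Plestan et al.\ \cite{plestan} pursued it using only the sampled sign of the output. Their controller and its successors \cite{estrada,yan} apply a large gain briefly after each sign change and a small gain otherwise. Our steering rule has this form, and gain ratios above three also occur as design conditions in that literature. We claim neither idea as new. On the converse side, pairs of indistinguishable disturbances give lower bounds on sampled-data accuracy (see, e.g., \cite{zapf}). We also use such pairs, and show that each can be made to generate a larger one. To our knowledge, the necessity of the factor three for all policies and estimators, and the minimax error at and near it, have not been obtained before.

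\section{Acceleration-Limited Search}

In this section, we state the minimax error, describe a policy that attains it, and prove the matching lower bound. Let
\[
\eta=\max\{3-a/\kappa,\ -1\},
\]
and let $z$ be the positive solution of
\begin{equation}\label{eq:z}
z=\eta+\frac1{Nz}+\frac{\zeta}{\kappa z^2}.
\end{equation}
It exists and is unique because the right side decreases from $+\infty$ to $\eta$. Note that $z>\eta$. Write $\bar z=\min\{z,1\}$.

\begin{thm}\label{thm:main}
For all $\kappa>0$, $a\ge0$, $\zeta\ge0$, and $N\ge1$,
\[
2^{-20}\kappa\bar z^2\le R_\infty\le4300\,\kappa\bar z^2.
\]
Moreover, $R_1\ge2^{-29}\kappa\bar z^3$.
\end{thm}

We have not optimized the constants. For a fixed ratio $a/\kappa$ and $\zeta\le\kappa$, solving \eqref{eq:z} gives
\begin{equation}\label{eq:regimes}
R_\infty\asymp
\begin{cases}
\kappa N^{-2}+\zeta,&a>3\kappa,\\
\kappa N^{-1}+\kappa^{1/3}\zeta^{2/3},&a=3\kappa,\\
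\kappa,&a<3\kappa.
\end{cases}
\end{equation}
The first rate cannot be improved even by a sensor that may jump anywhere (Lemma~\ref{lem:free} in the Appendix). The first and third rates also hold for $R_1$, so the threshold is the same for both losses. In the noiseless case,
\[
R_\infty\asymp\kappa\left(\eta+\sqrt{\eta^2+4/N}\right)^2
\]
with absolute constants. The critical rate $N^{-1}$ therefore holds in a window of width $N^{-1/2}$ in $a/\kappa$.

Dividing $g$, $y$, $a$, and $\zeta$ by $\kappa$, we assume $\kappa=1$ for the rest of this section.

\subsection{An Optimal Steering Rule}

If $z\ge1$, the estimate $\hat g=0$ has error at most $1/2$, which gives the upper bound in Thm.~\ref{thm:main}. If $z<1$, we use Alg.~\ref{alg:pulse}. After each change of label, the vehicle turns hard toward the boundary for a prescribed distance. It then turns at the boundary's own maximum rate until the label changes again. Its path serves as the estimate.

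\begin{algorithm}[t]
\caption{Pulse sweep ($\kappa=1$)}\label{alg:pulse}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $a$, $N$, and the solution $z<1$ of \eqref{eq:z}
\STATE \textbf{Initialize:} $b\gets\min\{a,4\}$, $P(x)\gets(50+x)z$
\FOR{$n=1,\dots,N$}
\STATE measure $Y_n$ at $X_n=(n-1)/N$
\IF{$n=1$ or $Y_n\ne Y_{n-1}$}
\STATE $x_{\rm off}\gets X_n+P(X_n)$
\ENDIF
\STATE on $[X_n,X_n+1/N)$, steer with $y''=(2Y_n-1)b$ where $x<x_{\rm off}$, and with $y''=2Y_n-1$ elsewhere
\ENDFOR
\STATE \textbf{Output:} $\hat g=y$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $z<1$ and $|g''|\le1$, and let $e=y-g$ be the error of Alg.~\ref{alg:pulse}. If $|e(0)|\le\zeta+z/N$ and $|e'(0)|\le10z$, then $|e'|\le153z$ and $|e|\le4300z^2$ on $[0,1]$.
\end{thm}

\begin{proof}
Put $\tau=1/N$, $m=b-1$, $A=b+1$, and $\delta=z-\eta$. Since $-1\le\eta=3-b<z<1$, we have $1<m\le3$, $|e''|\le A\le5$, and $0<\delta<2$. By \eqref{eq:z},
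\begin{equation}\label{eq:delta}
\tau z+\zeta=\delta z^2.
\end{equation}

A \emph{phase} is a maximal interval on which the most recent label is constant. It is \emph{high} if that label is $0$ and \emph{low} otherwise. In a low phase $e''\ge0$. In a high phase starting at $x_0$, write $P_0=P(x_0)$ and
\[
\psi(x)=e'(x)-m\,(x_0+P_0-x)_+.
\]
Both during and after the hard turn,
\begin{equation}\label{eq:psi}
\psi'=-1-g''\in[-2,0].
\end{equation}

Suppose $|e'|\le V$ on $[0,x]$, where $V\ge z$, and put $B=\zeta+V\tau$. Since measurements are $\tau$ apart, the following hold.
\begin{enumerate}
\item[(i)] If $x$ is in the closure of a high phase, then $e(x)\ge-B$.
\item[(ii)] If $e(x)>B$, then $x$ lies in a high phase, and its start $x_0$ satisfies $e(x_0)\le B$.
\end{enumerate}
The last inequality follows from the label $1$ at $x_0-\tau$, or from the hypothesis on $e(0)$ if $x_0=0$. The mirror statements for low phases hold as well.

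We claim that $|e'(x)|<mP(x)$ for all $x$. This is true at $x=0$. Suppose it first fails at $x_*$, and put $V=mP(x_*)>50z$. By symmetry, assume $e'(x_*)=-V$. Since $e'$ is nondecreasing in low phases and $P$ is increasing, the points just before $x_*$ lie in a high phase. Hence $e(x_*)\ge-B$ by (i).

We first step back to a point where the labels are reliable. Let $r=4B/V$. By \eqref{eq:delta}, $r\le4\delta z$, so
\begin{equation}\label{eq:Ar}
Ar\le20\delta z<40z.
\end{equation}
Since $Ax_*\ge V-10z>40z$, the point $x_1=x_*-r$ is positive. Also
\[
e(x_1)\ge-B+Vr-Ar^2/2>-B+Vr/2=B.
\]
By (ii), $x_1$ lies in a high phase whose start $x_0$ satisfies $\int_{x_0}^{x_1}e'>0$.

Put $q=-e'(x_1)$, $L=x_1-x_0$, and $u=\min\{L,P_0\}$. If $L\le P_0$, integrating $e'(x)\le-q+A(x_1-x)$ gives $q\le AL/2$. If $L>P_0$, then $\psi(x_1)=-q$, and $\psi(x_0)\le0$ because $x_0<x_*$. Thus \eqref{eq:psi} gives $\psi(x)\le\min\{0,-q+2(x_1-x)\}$ on $[x_0,x_1]$. Using the second bound on $[x_1-P_0,x_1]$ and the first elsewhere,
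\[
0<\int_{x_0}^{x_1}e'\le\frac{mP_0^2}2-qP_0+P_0^2.
\]
Since $m+2=A$, we obtain $q\le Au/2$ in both cases.

On the other hand, $V\ge m(P_0+zu)$ and $m-A/2=-\eta/2$. Therefore
\begin{align*}
Ar\ge V-q&\ge m(P_0-u)+(mz-\eta/2)u\\
&\ge\delta P_0/2\ge25\delta z,
\end{align*}
where we used $m\ge\delta/2$ and $mz\ge z/2$. This contradicts \eqref{eq:Ar} and proves the claim. In particular, $|e'|\le mP(1)\le153z$.

Finally, apply (ii) with $V=153z$, for which $B\le306z^2$ by \eqref{eq:delta}. The claim and \eqref{eq:psi} give $\psi\le0$ in every high phase. Hence $e\le B+mP(1)^2/2\le4300z^2$ everywhere. The bound on $-e$ is symmetric.
\end{proof}

Thus the initial position and slope of the boundary need not be known exactly. Given an a priori bound on $|g|$, preliminary bisections at $x=0$ and $x=z$ find both heights to within $\zeta+z/N$ using $O(\log(N+1))$ measurements. This determines $g'(0)$ to within $2\delta z+z/2<10z$.

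\subsection{A Lower Bound for All Policies}

We now fix a policy and construct the boundary and the labels together. Nothing in this subsection uses the values of $y(0)$ and $y'(0)$.

\subsubsection{Forks}

The construction maintains two boundaries that curve apart as fast as possible, with the vehicle on the same side of both.

\begin{defn}
Let $0\le w\le t\le1$. A \emph{fork} $(t,w)$, of \emph{length} $w$, consists of labels for all measurements the policy takes in $[0,t]$ and two boundaries $g_-,g_+\in\sG_1$ consistent with them, such that
\begin{enumerate}
\item $g_-=g_+$ on $[0,t-w]$, and $g_\pm''=\pm1$ on $[t-w,1]$;
\item $y(t)\ge g_+(t)-\zeta$ or $y(t)\le g_-(t)+\zeta$.
\end{enumerate}
\end{defn}

Note that $g_+(x)-g_-(x)=(x-t+w)_+^2$. For $w=0$ the second condition is automatic, so any consistent boundary yields a fork of length zero. By Lemma~\ref{lem:twins} in the Appendix, a fork of length $w$ forces an error of $w^2/16$ that no later measurement can remove.

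The idea for lengthening a fork is as follows. Suppose the vehicle flies parallel to $g_-$, a height $w^2$ above it. It then meets $g_+$ at relative slope $2w$. Its acceleration relative to the boundary is at most $a+1$, so it stays below the boundary for a distance of at least $4w/(a+1)$. A new fork can open over that distance, and it is longer than the old one exactly when $a<3$. The next lemma makes this rigorous for arbitrary paths.

\begin{lemma}\label{lem:move}
Let $A\ge a+1$, and let $(t,w)$ be a fork after which the policy takes no measurement in $(t,t+h)$. Suppose $h,\ell,v>0$, $t+h+\ell\le1$, and
\begin{equation}\label{eq:v}
v>\frac{A\ell}2-\frac{2\zeta}{h+\ell}.
\end{equation}
Define $\tilde w\ge0$ by $\tilde w^2=((w+h)^2-vh)_+$. Then the labels can be extended to a fork $(t+h,\tilde w)$ or to a fork $(t+h+\ell,\ell)$.
\end{lemma}

\begin{proof}
If $\tilde w=0$, label the measurement at $t+h$, if there is one, consistently with $g_-$, and branch there. Now let $\tilde w>0$. Assume $y(t)\ge g_+(t)-\zeta$. The other case is its mirror image, since all new labels below are justified by strict inequalities. The existing labels determine $y$ on $[t,t+h]$.

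Suppose first that $y(t+h)+\zeta>g_-(t+h)+\tilde w^2$. Let
\[
\tilde g_+(x)=g_-(x)+(x-t-h+\tilde w)_+^2.
\]
Since $\tilde w\le w+h$, this function belongs to $\sG_1$ and lies between $g_-$ and $g_+$. It is therefore consistent with the existing labels. A label $0$ at $t+h$ is consistent with both $g_-$ and $\tilde g_+$, and they form a fork $(t+h,\tilde w)$.

Otherwise, let $\tilde g_-(x)=g_+(x)-(x-t-h)_+^2$, which belongs to $\sG_1$ and equals $g_+$ on $[0,t+h]$. Give the label $1$ to every measurement in $[t+h,t+h+\ell]$, and let $y$ be the resulting path. The function $d=\tilde g_--y-\zeta$ satisfies
\[
d(t)\le0,\qquad d(t+h)\ge(w+h)^2-\tilde w^2=vh,
\]
and $d''\ge-A$. Hence $d(x)+\frac A2(x-t)(x-t-h)$ is convex, and beyond $t+h$ it lies above its secant through $t$ and $t+h$. This gives
\[
d(t+h+s)\ge(h+s)(v-As/2),\qquad0\le s\le\ell.
\]
The right side is concave in $s$. It is positive at $s=0$ and exceeds $-2\zeta$ at $s=\ell$ by \eqref{eq:v}. Thus $y<\tilde g_-+\zeta\le g_++\zeta$ on $[t+h,t+h+\ell]$. The new labels are consistent with $\tilde g_-$ and $g_+$, which form a fork $(t+h+\ell,\ell)$.
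\end{proof}

\subsubsection{Growing a Fork}

The policy decides which outcome of Lemma~\ref{lem:move} occurs. We choose $v$ and $\ell$ so that either outcome is acceptable.

\begin{thm}\label{thm:fork}
If $a\le4$, every policy admits a fork of length at least $\bar z/256$.
\end{thm}

\begin{proof}
Here $\eta=3-a$. We start from a fork $(0,0)$ and apply Lemma~\ref{lem:move} repeatedly while $t<1/2$. Let $t^+$ be the smaller of $1/2$ and the next measurement location, with $t^+=1/2$ if no measurement remains.

\emph{Case 1: $\eta\ge z/2$ or $\zeta/z^2\ge1/(Nz)$.} Put $A=4-\eta$ and $k=\bar z/16$. By \eqref{eq:z}, either assumption gives $\eta+2\zeta/z^2\ge z/2$, and so
\begin{equation}\label{eq:k}
8k\le\eta+2\zeta/k^2.
\end{equation}
We maintain $w=kt$. Take
\begin{gather*}
h=\min\{t^+-t,\,k\},\qquad\ell=\frac{k(t+h)}{1-k},\\
v=(1-k)\big(2w+(1+k)h\big).
\end{gather*}
Then $\tilde w=w+kh=k(t+h)$ and $\ell=k(t+h+\ell)$, so both outcomes preserve $w=kt$. Since $t+h\le1/2$, we have $\ell\le k$ and $t+h+\ell\le1$. To check \eqref{eq:v}, use \eqref{eq:k} and $h,\ell\le k$:
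\begin{align*}
v&\ge2(1-k)(w+kh)=2(1-k)^2\ell>(2-4k)\ell\\
&\ge\frac{A\ell}2-\frac{\zeta\ell}{k^2}\ge\frac{A\ell}2-\frac{2\zeta}{h+\ell}.
\end{align*}
Each step uses a measurement, reaches $t\ge1/2$, or advances $t$ by at least $k$. The process therefore ends, with $w\ge k/2=\bar z/32$.

\emph{Case 2: neither assumption holds.} Put $\eta_-=\max\{-\eta,0\}$. By \eqref{eq:z},
\[
\frac2{Nz}>z-\eta\ge\max\{z/2,\ \eta_-\}.
\]
Consequently, with $1/0=\infty$,
\[
W:=\min\left\{\frac1{32\sqrt N},\ \frac1{128N\eta_-}\right\}\ge\frac z{256}.
\]
Suppose that every fork is shorter than $W$. Put $A=4+\eta_-\in[a+1,5]$ and $\gamma=1/(256N)$, so that $\eta_-w\le2\gamma$ throughout. At each step, take
\[
h=t^+-t,\qquad v=2w+h/2+7\gamma,
\]
and let $\ell>0$ solve $\ell^2=w^2+\gamma(h+\ell)$. Then
\[
\ell\le\gamma+w+\sqrt{\gamma h}\le w+h/5+9\gamma/4<1/2.
\]
Hence $t+h+\ell\le1$, and
\[
A\ell/2\le2w+\gamma+h/2+45\gamma/8<v,
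\]
so Lemma~\ref{lem:move} applies.

Consider the quantity $w^2-\gamma t$, which starts at zero. The outcome $(t+h+\ell,\ell)$ leaves it unchanged. The outcome $(t+h,\tilde w)$ changes it by at least
\[
h^2/2-8\gamma h\ge-32\gamma^2.
\]
Every step except possibly the last uses a new measurement, so there are at most $N+1\le2N$ steps. At the end,
\[
w^2\ge\gamma/2-64N\gamma^2=\frac1{1024N}\ge W^2,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The upper bound was proved in the previous subsection. For $a\le4$, the lower bounds follow from Thm.~\ref{thm:fork} and Lemma~\ref{lem:twins}. For $a>4$ we have $\eta=-1$. Then \eqref{eq:z} gives $z^2\le z/N+\zeta$, and hence $z^2\le N^{-2}+2\zeta$. Lemma~\ref{lem:free} now yields $R_\infty\ge R_1\ge2^{-14}\bar z^2$.
\end{proof}

\section{Total Survey Time}\label{sec:time}

The time cost used in \cite{kearns} is the sum of a sampling term and a travel term. We now find its counterpart under an acceleration limit, with general $\kappa$ and $\zeta=0$.

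The vehicle has position $(x(t),y(t))$ for $t\in[0,T]$, and its acceleration has norm at most $\alpha$. It starts at the origin with a velocity of its choice and makes one pass, meaning that $\dot x\ge0$. Its speed may depend on the labels. Policies are deterministic and have a finite measurement budget. Put $T_0=\sqrt{3\kappa/\alpha}$.

\begin{thm}\label{thm:time}
Let $0<\varepsilon\le\kappa/256$.
\begin{enumerate}
\item[(a)] If measurements must be at least $T_s>0$ apart, uniform error $\varepsilon$ can be guaranteed in time
\[
T=T_0+132\,T_s\sqrt{\kappa/\varepsilon}.
\]
Without this restriction, time $T_0$ suffices.
\item[(b)] For each $T<T_0$ there is $c=c(T,\kappa,\alpha)>0$ such that every policy of duration $T$, whatever its budget, has worst-case error at least $c$ in both losses.
\item[(c)] A policy that measures only when $\dot x=0$ and guarantees uniform error $\varepsilon$ has $T\ge(\kappa/\varepsilon)^{1/4}/(2\sqrt\alpha)$.
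\end{enumerate}
\end{thm}

\begin{proof}
(a) Flying with $\dot x=1/T$ gives $a=\alpha T^2=3\kappa T^2/T_0^2$. For $T=T_0$ the error tends to zero as $N\to\infty$, by \eqref{eq:regimes}. For $T_s>0$, put $\rho=\sqrt{\varepsilon/\kappa}/66$, so that $T=T_0+2T_s/\rho$. Take $N=\lfloor T/T_s\rfloor\ge T/(2T_s)$. Then
\[
\frac1{N\rho}\le1-\frac{T_0}T\le\min\left\{1,\ \frac{3T^2}{T_0^2}-3\right\}=-\eta.
\]
By \eqref{eq:z}, $z<\rho$. Alg.~\ref{alg:pulse} therefore has error at most $4300\kappa\rho^2\le\varepsilon$, and its measurements are $T/N\ge T_s$ apart.

(b) Fix $U$ with $1/T_0<U<1/T$, and put $a=\alpha/U^2<3\kappa$. Fix $\kappa'\in(a/3,\kappa)$. Choose $D>0$ so small that
\[
aD\le1/2,\qquad\kappa'\le\kappa(1-aD)^3,\qquad UT+2D\le1.
\]
Run the policy on $g=0$. If $\dot x<U$ throughout, it cannot distinguish $\pm\kappa\beta_{[UT,1]}$, where $\beta$ is the bump defined in the Appendix, and we are done.

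Otherwise, let $t_0$ be the first time at which $\dot x\ge U$. Then $x(t_0)\le UT$. Use $s=\dot x(t_0)(t-t_0)\in[0,D]$ as the time variable. If this window extends past $T$, continue the motion at constant velocity without measurements. Whatever labels are given in the window, the derivatives in $s$ satisfy
\[
|x''|\le a,\qquad|y''|\le a,\qquad|x'-1|\le aD.
\]
In particular, $x$ stays in $[0,1]$.

Apply Thm.~\ref{thm:fork} and Lemma~\ref{lem:twins}, rescaled to $[0,D]$ and to the bound $\kappa'$, to the path $y(s)$. We obtain one label sequence consistent with two functions $G_1(s)$ and $G_2(s)$. They satisfy $G_i(0)=G_i'(0)=0$ and $|G_i''|\le\kappa'$, and they have equal values and slopes at $D$. Their difference is $2\kappa'\beta_I$ for an interval $I$ of length at least $D\min\{3-a/\kappa',1\}/256$. This length does not depend on the budget.

The common labels fix $x(s)$. Define $g_i(x(s))=G_i(s)$, and extend $g_i$ by zero to the left and by its tangent to the right. Since $|G_i'|\le\kappa'D$,
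\[
|g_i''|=\frac{|G_i''-G_i'x''/x'|}{(x')^2}\le\frac{\kappa'}{(1-aD)^3}\le\kappa.
\]
Thus $g_1,g_2\in\sG_\kappa$. Because $\dot x\ge0$, they also give the same labels before and after the window. Their $L^1$ distance is at least $\frac12\|G_1-G_2\|_1$, which proves (b).

(c) Run the policy on $g=0$. The measurement abscissae leave no gap in $[0,1]$ longer than $\Delta=4\sqrt{\varepsilon/\kappa}\le1/4$, since a longer gap would hide a bump of either sign with height above $\varepsilon$. Advancing a distance $d\le\Delta$ between two instants with $\dot x=0$ takes time at least $2\sqrt{d/\alpha}\ge2d/\sqrt{\alpha\Delta}$. These distances sum to at least $1-2\Delta\ge1/2$, so $T\ge1/\sqrt{\alpha\Delta}$.
\end{proof}

Part (c) covers every choice of transects and of the search along them, including those of \cite{kearns}. Parts (a) and (b) show that their diverging travel term can be replaced by $T_0$, and by no smaller constant. A run-up from rest adds at most $1/(\alpha T_0)$, independently of $\varepsilon$.

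If $\kappa\le1/3$, part (b) holds without the one-pass assumption. In that case $\alpha T<1/T_0<U$, so a vehicle that ever attains $\dot x\ge U$ has $\dot x>0$ throughout.

\section{Conclusions \& Future Work}

We have shown that a vehicle with a binary sensor can learn every boundary in $\sG_\kappa$ in one sweep if and only if $a\ge3\kappa$. We have also determined the minimax uniform error up to absolute constants, and the exact minimum time of a one-pass survey.

Two questions remain open. For the symmetric difference loss at exactly $a=3\kappa$, our noiseless bounds only place the error between $N^{-3/2}$ and $N^{-1}$. In addition, our construction chooses the boundary with knowledge of a deterministic policy. We do not know the threshold for the expected error of randomized policies, or for boundaries drawn from a prior.

\appendix[Proofs of Technical Results]

For an interval $I=[c,c+w]$, let $\beta_I$ be the $C^1$ function that vanishes outside $I$ and has second derivative $+1,-1,-1,+1$ on the four quarters of $I$. Direct integration gives
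\[
0\le\beta_I(x)\le\frac{(x-c)_+^2}2,\quad\|\beta_I\|_\infty=\frac{w^2}{16},\quad\|\beta_I\|_1=\frac{w^3}{32}.
\]

\begin{lemma}\label{lem:twins}
Suppose a policy admits a fork $(t,w)$, and let $I=[t-w,t]$. Then one complete label sequence is consistent with two members of $\sG_1$ that differ by $2\beta_I$. The worst-case error is therefore at least $w^2/16$ in $L^\infty$ and $w^3/32$ in $L^1$.
\end{lemma}

\begin{proof}
Let $\bar g=(g_-+g_+)/2$. Since $\bar g''=0$ on $[t-w,1]$, both $\bar g\pm\beta_I$ belong to $\sG_1$. They lie between $g_-$ and $g_+$, so they are consistent with the labels in $[0,t]$. They coincide on $[t,1]$, so later measurements can receive common labels. The policy returns the same estimate for both, and the triangle inequality gives the bounds.
\end{proof}

The last lemma is a standard entropy bound \cite{kolmogorov}, included for completeness.

\begin{lemma}\label{lem:free}
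Let $\kappa=1$. Even with no constraint on motion, every policy has worst-case $L^1$ error at least
\[
\max\left\{2^{-13}N^{-2},\ \min\{\zeta/2,\ 1/32\}\right\}.
\]
\end{lemma}

\begin{proof}
Split $[0,1]$ into $M=8N$ equal intervals $I_j$, and consider $g_\sigma=\sum_j\sigma_j\beta_{I_j}$ for $\sigma\in\{\pm1\}^M$. The policy has at most $2^N$ possible outputs. Round each to a sign vector by choosing the nearer of $\pm\beta_{I_j}$ in $L^1(I_j)$. By Hoeffding's inequality, at most a fraction $e^{-M/8}=e^{-N}$ of all sign vectors lie within Hamming distance $M/4$ of a given one. Since $2^Ne^{-N}<1$, some $\sigma$ differs from every rounded output in more than $M/4$ places. Each such place contributes at least $1/(32M^3)$ to the error, for a total of at least $2^{-13}N^{-2}$.

For the second bound, the labels $\mathbf 1\{y<0\}$ are consistent with both of $\pm\min\{16\zeta,1\}\beta_{[0,1]}$.
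\end{proof}

\end{document}
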